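# DUALIZATION OF THE SUBGRADIENT CHAIN RULE AND CONSERVATION OF ENERGY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f(x,w)$ be locally Lipschitz and convex in $w\in\mathbb R^m$, with a finite partial conjugate $g$. If $f$ is subdifferentially regular, its subgradients obey the chain rule along every absolutely continuous arc. It is shown that $g$ inherits this property when $m=1$, and when $m\le2$ if $f$ is lower-$\mathcal C^2$. Both bounds are sharp. Consequently the Euler-Lagrange condition conserves energy for autonomous lower-$\mathcal C^2$ Lagrangians, convex and superlinear in the velocity, with one or two degrees of freedom. With three it need not, even if the Lagrangian is strictly convex in the velocity $v$ and becomes jointly convex on adding a prescribed small multiple of $|v|^2$.

**Keywords.** Subgradients, partial conjugates, path differentiability, weak convexity, Euler-Lagrange condition, Hamiltonian condition.

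## 1. Introduction

The classical Legendre transform turns the Euler-Lagrange equation into Hamilton's equations, and the chain rule then shows that energy is constant. Nonsmooth analysis has a thorough understanding of the first step. The second is more delicate, because a Lipschitz function need not obey a chain rule, and the hypotheses that ensure one are usually known for the Lagrangian rather than the Hamiltonian.

Throughout, $f:\mathbb R^n\times\mathbb R^m\to\mathbb R$ is locally Lipschitz and convex in its second argument, and

$$g(x,y):=\sup_w\{\langle y,w\rangle-f(x,w)\}\tag{1.1}$$

is assumed finite everywhere. Rockafellar [1] related the subgradients of $g$ to those of $f$. His results were sharpened in [2] and by Ioffe [3] and Bessis, Ledyaev and Vinter [4]. For a class of composite functions he also transferred subdifferential regularity from $f$ to $-g(\cdot,y)$ [1, Thm. 3.3], while showing that this transfer fails in general [1, Ex. 5.3].

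One may still hope to transfer the consequence of regularity that matters for dynamics. A locally Lipschitz function $h$ is *path differentiable*, in the terminology of Bolte and Pauwels [5], if along every absolutely continuous arc $a(\cdot)$ one has, for almost every $t$,

$$\frac d{dt}h(a(t))=\langle z,\dot a(t)\rangle\quad\text{for all Clarke subgradients }z\text{ of }h\text{ at }a(t).$$

The notion goes back to Valadier [6], and all regular functions have this property. If $f$ is regular, must $g$ be path differentiable? As will be seen, this asks whether

$$\frac d{dt}g(x(t),y(t))=\langle w,\dot y(t)\rangle-\langle z,\dot x(t)\rangle\quad\text{whenever }(z,y(t))\in\partial f(x(t),w),\tag{1.2}$$

for almost every $t$ along every absolutely continuous arc. The chain rule for $f$ cannot simply be applied, since the maximizer $w$ need not move along an absolutely continuous arc.

Some cases are known. Energy is conserved when the Lagrangian is fully convex [7], and when the Hamiltonian is itself regular [8, Sec. 7.7]. Milgrom and Segal [9] obtain envelope formulas like (1.2) for optimal values and saddle values under differentiability assumptions in the parameter. The closest work is that of Pauwels [10]. Without convexity, he proves the formula for optimal values of functions definable in an o-minimal structure, and he shows that it can fail for functions that are merely path differentiable. These results leave open the regular case, and even the weakly convex (lower-$\mathcal C^2$) case. There the answer turns out to depend on the number of conjugated variables.

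**Theorem 1.1.** *Fix $n,m\ge1$, and consider pairs $f,g$ as above.*

*(a) Every regular $f$ has $g$ path differentiable if and only if $m=1$.*

*(b) Every lower-$\mathcal C^2$ function $f$ has $g$ path differentiable if and only if $m\le2$.*

The positive assertions are proved in Section 3, in a form valid in all dimensions that counts only the directions in which $f(x,\cdot)$ degenerates. The proof ends with a covering argument of the kind used for Sard's theorem. The main work is the construction in Section 4. It borrows from Whitney [11] the idea of spreading a set of parameter values of positive measure over a fractal of higher dimension. The difficulty is to do this while keeping convexity in $w$. Sections 5 and 6 show that the same thresholds govern almost everywhere uniqueness of multipliers and conservation of energy.

## 2. Subgradient Background

As in [1], $\partial h$ denotes the set of basic (limiting) subgradients of a locally Lipschitz function $h$, and $\overline\partial h=\operatorname{con}\partial h$ the set of Clarke subgradients. The function is *regular* if its one-sided directional derivatives exist everywhere and give the support function of $\overline\partial h$. In that case $\partial h=\overline\partial h$, and each $z\in\partial h(a)$ satisfies

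$$h(a')\ge h(a)+\langle z,a'-a\rangle+o(|a'-a|);\tag{2.1}$$

see [8] and [1, Prop. 2.1].

A function is *lower-$\mathcal C^2$* if locally it becomes convex on adding a multiple of $|a|^2$. It is then regular, and the remainder in (2.1) can be taken to be $-C|a'-a|^2$. For $0<\alpha<1$, a locally Lipschitz function is *lower-$\mathcal C^{1,\alpha}$* if locally

$$h((1-\theta)a+\theta a')\le(1-\theta)h(a)+\theta h(a')+C\theta(1-\theta)|a'-a|^{1+\alpha},\quad 0\le\theta\le1.\tag{2.2}$$

Such functions are locally maxima of compact families of smooth functions [12], and so they too are regular.

The next fact is known from the dualization theory of [1]–[4]. A short proof is included for the half not contained in [1].

**Proposition 2.1.** *Let $f$ be regular, and put $S(x,y)=\{(-z,w)\mid(z,y)\in\partial f(x,w)\}$. Then $g$ is locally Lipschitz, every $w$ occurring in $S(x,y)$ attains the supremum in (1.1), and*

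$$\overline\partial g(x,y)=\operatorname{con}S(x,y).$$

*If $f$ is strictly convex in $w$, then $S(x,y)$ is convex.*

**Proof.** Since $g$ is finite, $f(x,\cdot)-\langle y,\cdot\rangle$ is larger on some sphere than at its center. This persists for nearby $(x,y)$, so by convexity the maximizers in (1.1) are locally bounded. Hence $g$ is locally Lipschitz.

If $(z,y)\in\partial f(x,w)$, then (2.1) and convexity give $y\in\partial_wf(x,w)$, so $w$ is a maximizer. Under strict convexity $w$ is unique, and $S(x,y)$ is convex because $\partial f(x,w)$ is. The inclusion $\overline\partial g\subset\operatorname{con}S$ is [1, Thm. 3.1].

For the opposite inclusion let $(z,y)\in\partial f(x,w)$, and fix a direction $(\xi,\eta)$ and $\varepsilon>0$. Put $x_\lambda=x-\lambda\xi$ for small $\lambda>0$. The convex function

$$h\mapsto f(x_\lambda,w+h)-\langle y,h\rangle+\varepsilon|h|$$

is at least $f(x,w)+\varepsilon|h|-C\lambda$ on the unit ball, and at most $f(x,w)+C\lambda$ at $0$. It therefore has a minimizer $h_\lambda=O(\lambda)$. There is then $y_\lambda\in\partial_wf(x_\lambda,w+h_\lambda)$ with $|y_\lambda-y|\le\varepsilon$ and $\langle y_\lambda-y,h_\lambda\rangle\le0$. By (2.1),

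$$g(x_\lambda,y_\lambda)\le\langle y_\lambda,w\rangle-f(x,w)+\lambda\langle z,\xi\rangle+o(\lambda),$$

whereas $g(x,y_\lambda+\lambda\eta)\ge\langle y_\lambda+\lambda\eta,w\rangle-f(x,w)$. Subtract, divide by $\lambda$, and let $\lambda$ and then $\varepsilon$ tend to $0$. The Clarke derivative of $g$ at $(x,y)$ in the direction $(\xi,\eta)$ is thus at least $\langle w,\eta\rangle-\langle z,\xi\rangle$. □

For regular $f$, path differentiability of $g$ is therefore equivalent to (1.2).

## 3. Dualization Theorems

For $y\in\partial_wf(x,w)$ and $q\in\{1,2\}$, let $N_q(x,w,y)$ be the linear span of the vectors $h$ with

$$\liminf_{\lambda\searrow0,\ h'\to h}\frac{f(x,w+\lambda h')-f(x,w)-\lambda\langle y,h'\rangle}{\lambda^q}=0.$$

When $f$ is $\mathcal C^2$, the space $N_2$ is the kernel of $\nabla^2_{ww}f$. Its dimension measures the failure of the strengthened Legendre condition.

**Theorem 3.1.** *Suppose that $q=1$ and $f$ is regular, or that $q=2$ and $f$ is lower-$\mathcal C^2$. Let $(x(\cdot),y(\cdot))$ be absolutely continuous. Then for almost every $t$ the equation in (1.2) holds for all $(z,w)$ such that*

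$$(z,y(t))\in\partial f(x(t),w)\quad\text{and}\quad\dim N_q(x(t),w,y(t))\le q.$$

**Proof.** Put $G(t)=g(x(t),y(t))$ and

$$\varphi(t,w)=f(x(t),w)-\langle y(t),w\rangle+G(t)\ge0.$$

Call $t$ *exceptional* if $x,y,G$ are differentiable at $t$ and some pair $(z,w_t)$ as in the statement has

$$a:=\dot G(t)+\langle z,\dot x(t)\rangle-\langle w_t,\dot y(t)\rangle>0.$$

Reversal of time changes the sign of $a$, so it suffices to show that the exceptional times form a null set. Fix one $w_t$ for each of them. Then $\varphi(t,w_t)=0$. We may take $z$ to maximize $\langle z,\dot x(t)\rangle$ subject to $(z,y(t))\in\partial f(x(t),w_t)$.

We first claim that, for exceptional $t$,

$$|w_s-w_t|^q/(s-t)\to\infty\quad\text{as }s\searrow t\text{ through exceptional times.}\tag{3.1}$$

Otherwise $|w_s-w_t|^q\le K\delta$ along a sequence with $\delta=s-t\searrow0$. When $q=1$, (2.1) gives $0=\varphi(s,w_s)\ge a\delta+o(\delta)$, which is impossible.

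When $q=2$ we have instead

$$\varphi(s,w_t+h)\ge a\delta-C|h|^2+o(\delta)\quad\text{for }h=O(\sqrt\delta).\tag{3.2}$$

The minimax theorem [13, Cor. 37.3.2], applied on the compact convex set $\partial f(x(t),w_t)$, gives

$$\inf_{h}\ \max_{(z',y')\in\partial f(x(t),w_t)}\{\langle z',\dot x(t)\rangle+\langle y'-y(t),h\rangle\}=\langle z,\dot x(t)\rangle.$$

By regularity there is thus, for each $\varepsilon>0$, a vector $h_0$ with

$$\varphi(s,w_t+\delta h_0)\le(a+\varepsilon)\delta+o(\delta).$$

For $0<\theta<1$, estimate $\varphi(s,\cdot)$ at $(1-\theta)(w_t+\delta h_0)+\theta w_s$ from above by convexity and from below by (3.2). In the limit,

$$a-CK\theta^2\le(1-\theta)(a+\varepsilon).$$

Letting $\varepsilon\to0$ gives $a\le CK\theta$ for every $\theta$, a contradiction. This proves (3.1).

Suppose now that $s\searrow t$ and $w_s\to w_t$. Then

$$\varphi(t,w_s)=\varphi(t,w_s)-\varphi(s,w_s)=O(s-t)=o(|w_s-w_t|^q).$$

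Hence all cluster points of $(w_s-w_t)/|w_s-w_t|$ lie in $N_q(x(t),w_t,y(t))$. Choose a rational $q\times m$ matrix $P$ that is injective on this space. For some integer $K$ we then have

$$|s-t|+|w_s-w_t|\le K|P(w_s-w_t)|\tag{3.3}$$

for all exceptional $s>t$ with $|s-t|+|w_s-w_t|\le1/K$. Sort the exceptional times according to $P$, $K$, and a small cube containing $(t,w_t)$. This gives countably many sets $B$, on each of which $w_t$ is bounded and (3.3) holds for all pairs.

Fix such a set $B$ and $\varepsilon>0$. Let $B_j$ consist of the $t\in B$ such that

$$s-t\le\varepsilon|P(w_s-w_t)|^q\quad\text{for all }s\in B\text{ with }s>t,\ |P(w_s-w_t)|\le1/j.$$

By (3.1) and (3.3) the sets $B_j$ increase to $B$. The points $Pw_t$, $t\in B$, can be covered by $Cj^q$ cubes of diameter $1/j$, with $C$ independent of $j$ and $\varepsilon$. The times in $B_j$ corresponding to one cube form a set of diameter at most $\varepsilon j^{-q}$. So $B_j$ has outer measure at most $C\varepsilon$. Outer measure is continuous along increasing sequences, and hence $B$ is null. □

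**Corollary 3.2.** *The function $g$ is path differentiable in each of the following cases:*

*(a) $f$ is regular and $m=1$;*

*(b) $f$ is lower-$\mathcal C^2$ and $m\le2$;*

*(c) $f$ is lower-$\mathcal C^2$ and $\dim N_2\le2$ everywhere, for instance because each $f(x,\cdot)$ is strongly convex.*

**Proof.** Combine Theorem 3.1 with Proposition 2.1. □

## 4. Sharpness of the Dimension Bounds

In this section $x$ is a real variable. Let $e_1$ be the first unit vector of $\mathbb R^m$, and $W$ the closed ball of radius $\frac12$ about $e_1$. The freedom to prescribe $\hat y$ in the next theorem will be needed in Section 6.

**Theorem 4.1.** *Let $m\ge2$ and $\delta>0$. There exist an interval $I=[-\ell,\ell]$ with $\ell\le\frac1{20}$, a compact set $E\subset I$ of positive measure, a measurable mapping $\hat w:I\to W$, and a $\frac18$-Lipschitz function $V$ on $I$ with the following property. For every $1$-Lipschitz $\hat y:I\to\mathbb R^m$ with $\hat y(0)=0$ there is a regular, locally Lipschitz $f:\mathbb R\times\mathbb R^m\to\mathbb R$ such that:*

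*(a) $f$ is convex and $1$-Lipschitz in $x$, and strictly convex in $w$. The function $g$ is finite, and for $|y|\le\frac12$ the supremum in (1.1) is attained in $W$.*

*(b) If $m\ge3$, then $f(x,w)+\delta|w|^2$ is jointly convex. If $m=2$, then $f$ is lower-$\mathcal C^{1,\alpha}$ for every $\alpha<1$.*

*(c) For each $x\in E$ there is an interval $Z_x\supset[-\frac12,\frac12]$ with*

$$\partial f(x,\hat w(x))=Z_x\times\{\hat y(x)\},\qquad g(x,\hat y(x))=\int_0^x\langle\hat y'(s),\hat w(s)\rangle\,ds-V(x).$$

At each scale, $f$ will contain a term $|\tau-t|$, where $t$ is a rescaling of $x$ and $\tau$ is an affine function of $w$. The following lemma passes the role of $\tau$ to another coordinate $u$, for most values of $t$ and with little loss of slope. Cycling through all $m$ coordinates makes the gradient in $w$ decay rapidly while the slope in $x$ survives.

A function of $(t,\tau,u)$ is called *biaffine* if it is affine in $t$ and in $(\tau,u)$ separately. We write $\xi=\tau-t$.

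**Lemma 4.2.** *Let $1/\varepsilon$ be a sufficiently large integer, and $\Lambda=\exp(\varepsilon^{-3})$. There exist a function $F(t,\tau,u)$ on $\mathbb R^3$ and disjoint intervals $[c-d,c+d]$, called windows, each carrying an affine function $\gamma$ of slope $\kappa\ge1$, with the following properties.*

*(a) Near each point, $F$ is the maximum of finitely many biaffine functions whose mixed second derivatives are bounded by $\Lambda$. It is $1$-Lipschitz in $\tau$ and $2$-Lipschitz in $u$, and*

$$|\xi|\le F\le|\xi|+2|u|+2.$$

*(b) The windows contained in any interval $[2j-1,2j+1]$, $j\in\mathbb Z$, fill at least the fraction $1-2\varepsilon$ of it. Each window has $1/\Lambda\le d\le\varepsilon$, $\kappa d\le1$, and $|\gamma|\le1$ on it.*

*(c) For $t$ in a window, and $\eta=(u-\gamma(t))/\kappa$, one has*

$$F\ge(1-3\varepsilon)|\eta|-\varepsilon^4d,\qquad\text{and}\qquad F=|\xi|\ \text{ if }|\eta|\le\tfrac12\varepsilon^4d.$$

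**Proof.** A *tooth* is an interval $J=[c-T,c+T]$ with an affine function $\gamma$ of slope $\kappa\ge1$. With $s=(t-c)/T$, $h=\varepsilon^5T$ and $\eta=(u-\gamma(t))/\kappa$, define for $t\in J$

$$\Theta_J=|\eta|+s(\eta-\xi)-h=\max\{(1+s)\eta,\,-(1-s)\eta\}-s\xi-h.$$

Since $\eta-\xi$ does not depend on $t$, this is the maximum of two biaffine functions, with mixed derivatives at most $1/T$. The *corridor* of $J$ is the set of $(t,u)$ with

$$|s|\le1-\varepsilon^2,\qquad-\frac h{1-s}\le\eta\le\frac h{1+s}.$$

On the corridor, $\Theta_J\le|\xi|$ and $|\eta|\le\varepsilon^3T$. The window of $J$ is $\{|s|\le\varepsilon\}$, so that $d=\varepsilon T$ and $h=\varepsilon^4d$.

The teeth of generation $0$ are $[2j-1,2j+1]$, with $\gamma(t)=t-2j$. Their corridors lie in $\{|u|\le1\}$. To form the children of a tooth $J$, cut each of the two intervals where $\varepsilon\le|s|\le1-\varepsilon^2$ into $\varepsilon^{-9}$ equal intervals $J'=[a,b]$. Let the graph of $\gamma'$ run from the lower edge of the corridor of $J$ at time $a$ to its upper edge at time $b$. (In this proof primes refer to the child.) Along this graph $\eta$ rises from a value $\eta_a$ to a value $\eta_b\ge\eta_a+h$, in time at most $\varepsilon^9T$. Hence

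$$\kappa'/\kappa\ge\varepsilon^{-4}.\tag{4.1}$$

On the corridor of $J'$,

$$\eta=\eta_a+(\kappa'/\kappa-1)(t-a)+(\kappa'/\kappa)\eta'\ge\eta_a,$$

because $t-a\ge\varepsilon^2T'$ and $|\eta'|\le\varepsilon^3T'$. Likewise $\eta\le\eta_b$ there. Both bounds on $\eta$ that define the corridor of $J$ decrease with $t$, so that corridor contains the corridor of $J'$. In particular $|\gamma|\le1$ on every tooth.

Stop after $\varepsilon^{-2}$ generations. The windows are disjoint and fill the fraction

$$\varepsilon\sum_{0\le i<\varepsilon^{-2}}(1-\varepsilon-\varepsilon^2)^i\ge1-2\varepsilon$$

of each tooth of generation $0$. Since $T'\ge\varepsilon^9T/4$, all windows have $d\ge1/\Lambda$. This gives (b).

Let $F$ be the maximum of

$$F_0=|\xi|+2\operatorname{dist}(u,[-1,1])$$

and of the functions $(1-\varepsilon)\Theta_J$ for the teeth containing $t$. We check that no tooth attains this maximum at an end of its interval. At the right end of $J'$,

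$$\Theta_{J'}<2\eta'_++|\xi|.$$

If $J'$ has generation $0$, or if $2\eta'_+\le\varepsilon|\xi|$, this gives $(1-\varepsilon)\Theta_{J'}<F_0$. Otherwise $|\xi|<2\eta'/\varepsilon$, and by (4.1) the parent $J$ satisfies

$$\Theta_J\ge(1+s)\eta-h-|\xi|=(1+s)\frac{\kappa'}\kappa\eta'-|\xi|\ge\varepsilon^{-2}\eta'-|\xi|\ge2\eta'+|\xi|>\Theta_{J'}.$$

The left end is symmetric. Near any point, therefore, only $F_0$ and the teeth containing $t$ in their interior matter. Together with $\Theta_J\le2|\eta|+|\xi|$, this proves (a).

In the window of $J$ we have both $F\ge|\xi|$ and

$$F\ge(1-\varepsilon)\big[(1-\varepsilon)|\eta|-\varepsilon|\xi|-h\big].$$

Thus $(1+\varepsilon)F\ge(1-\varepsilon)^2|\eta|-h$, which gives the inequality in (c). If $|\eta|\le h/2$, then $(t,u)$ lies in the corridors of $J$ and of all its ancestors, and so $F=|\xi|$. □

**Proof of Theorem 4.1.** Constants $C$ depend only on $m$. For $k\ge k_0$ put

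$$\varepsilon_k=k^{-2},\qquad\sigma_k=\varepsilon_k^4,\qquad\Lambda_k=e^{k^6},\qquad M_k=e^{k^7},\qquad\Pi_k=\prod_{k_0<j\le k}M_j.$$

Note that $\log\Pi_k\sim k^8/8$. Let $F_k$ be the function of Lemma 4.2 for $\varepsilon_k$. We first fix $k_0$, large in terms of $m$, then a small length $r$, and finally $\ell$.

*Step 1: the cells.* A *cell* $Q$ of level $k$ consists of a coordinate $t=(x-x_Q)/\ell_Q$ on $\mathbb R$ and affine coordinates $\omega=(\tau,u_1,\dots,u_{m-1})$ on $\mathbb R^m$. Its interval is $I_Q=\{|t|\le1\}$, and $w_Q$ is the point where $\omega=0$. With $\xi=\tau-t$, its *core* is the open set

$$R_Q=\{(x,w)\mid|t|<1-\varepsilon_k,\ |\xi|<\sigma_k/2,\ |u|_\infty<2\}.$$

There is one cell of level $k_0$, the root, with $t=x/\ell$ and $\omega=(w-e_1)/r$.

Let $P$ be a cell of level $k-1$, with coordinates $\bar t,\bar\tau,\bar u$. Abbreviate $M=M_k$, $\varepsilon=\varepsilon_k$, $\sigma=\sigma_k$. The cell $P$ has one child $Q$ for each window $[c-d,c+d]$ of $F_k$ that lies in the open interval of radius $M(1-\varepsilon_{k-1})$ about $0$. The coordinates of $Q$ are defined by

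$$\begin{gathered}M\bar t=c+dt,\qquad M\bar\tau=c+d\tau+\sigma du_{m-1},\\ \bar u_1=\gamma(c+d\tau),\qquad\bar u_{j+1}=\sigma du_j\quad(1\le j\le m-2).\end{gathered}\tag{4.2}$$

At the point $(M\bar t,M\bar\tau,\bar u_1)$, the quantities called $\xi$ and $\eta$ in Lemma 4.2 are then

$$M\bar\xi=d(\xi+\sigma u_{m-1})\qquad\text{and}\qquad d\xi.\tag{4.3}$$

It follows that $\operatorname{cl}R_Q\subset R_P$. Also

$$M_k\le\ell_P/\ell_Q\le M_k\Lambda_k,\qquad\ell_Q\le\lambda_k:=\ell/\Pi_k.$$

Let $A_Q$ be the linear part of $w\mapsto\omega$. Put $\mu=M_k^{1/m}$ and $\|\omega\|_k=\max\{|\tau|,\mu^{-1}|u_1|,\dots,\mu^{1-m}|u_{m-1}|\}$. By Lemma 4.2(b), the linear part of (4.2) satisfies

$$\mu\|\bar\omega\|_k\le\|\omega\|_k\le\Lambda_k^2\,\mu\|\bar\omega\|_k.$$

Moreover $\|\cdot\|_k\le\|\cdot\|_{k-1}\le(M_k/M_{k-1})\|\cdot\|_k$. Multiplying over the ancestors of $Q$ gives

$$\|A_Q\|\le r^{-1}\Pi_k^{1/m}e^{Ck^7},\qquad\|A_Q^{-1}\|\le r_k:=r\,\Pi_k^{-1/m}e^{Ck^7}.\tag{4.4}$$

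Fix $r$ so small that $r_k\le M_{k+1}^{-4}$ for all $k\ge k_0$.

Let $E$ be the set of $x$ that lie in an interval $I_Q$ of every level. The children of $P$ have disjoint intervals, filling at least the fraction $(1-2\varepsilon_k)(1-\varepsilon_{k-1}-2/M_k)$ of $I_P$. So $E$ is compact and has positive measure. For $x\in E$, the cores of the cells $Q_k$ with $x\in I_{Q_k}$ intersect in a single point $(x,\hat w(x))$. For $x\in I\setminus E$, let $\hat w(x)=w_Q$ for the last cell with $x\in I_Q$. Then $\hat w$ is measurable with values in $\operatorname{int}W$, and

$$|\hat w(x)-w_Q|\le Cr_k\quad\text{for }x\in I_Q.\tag{4.5}$$

*Step 2: a function for each cell.* Put $A=2m+1$ and $\chi(\xi)=\sqrt{1+\xi^2}-1$. Choose $\mathcal C^2$ functions $b_k:[-1,1]\to[-A,A]$ with

$$b_k(t)=A\ \text{ for }|t|\le1-\varepsilon_k,\qquad b_k(\pm1)=-A,\qquad|b_k'|\le C/\varepsilon_k,\qquad|b_k''|\le C/\varepsilon_k^2.$$

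Let $\theta_{k_0-1}=1$ and $\theta_k=\theta_{k-1}-7\varepsilon_k$, so that $\theta_k\ge\frac34$. For a cell $Q$ of level $k$ define, on $I_Q\times\mathbb R^m$,

$$\begin{aligned}\Psi_Q&=\frac{\theta_k}{M_{k+1}}\Big[F_{k+1}(M_{k+1}t,M_{k+1}\tau,u_1)+\sum_{j\ge2}|u_j|\Big]+\varepsilon_k\chi(\xi)+\sigma_kb_k(t),\\ G_Q&=\int_0^{x_Q}\langle\hat y'(s),w-\hat w(s)\rangle\,ds+\ell_Q\chi(|w-w_Q|),\\ \Phi_Q&=\beta_Q+\ell_Q\Psi_Q+G_Q.\end{aligned}$$

Here $\beta_Q=0$ for the root, and $\beta_Q=\beta_P+A\sigma_{k-1}\ell_P$ for a child of $P$. Each $\Phi_Q$ is strictly convex in $w$. By Lemma 4.2(a),

$$\theta_k|\xi|\le\Psi_Q-\sigma_kb_k(t)\le(\theta_k+\varepsilon_k)|\xi|+\frac{2}{M_{k+1}}(1+|u|_1).\tag{4.6}$$

For the root $Q$, the part of the parent's function $\Phi_P$ is played by

$$\Phi_*=\ell\,(|\xi|+\sigma_{k_0}|u|_1)+G_Q,$$

which is defined and convex on all of $\mathbb R\times\mathbb R^m$.

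We claim that $D:=(\Phi_P-\Phi_Q)/\ell_Q$ satisfies, in the coordinates of $Q$,

$$D\ge\tfrac12\varepsilon|\xi|+\tfrac12\varepsilon\sigma|u|_1-\sigma(2+b_k(t))\ \text{ on }I_Q\times\mathbb R^m,\qquad D<0\ \text{ on }R_Q.\tag{4.7}$$

Indeed, $b_{k-1}(\bar t)=A$ on $I_Q$, so $D=U-\Psi_Q+(G_P-G_Q)/\ell_Q$ with

$$U=\theta_{k-1}\Big[d^{-1}F_k(M\bar t,M\bar\tau,\bar u_1)+\sigma\sum_{j\le m-2}|u_j|\Big]+\frac Md\,\varepsilon_{k-1}\chi(\bar\xi).$$

By (4.3) and Lemma 4.2, $d^{-1}F_k$ is at least $\sigma|u_{m-1}|-|\xi|$ and at least $(1-3\varepsilon)|\xi|-\sigma$. Averaging with weights $\varepsilon$ and $1-\varepsilon$ gives

$$U\ge(\theta_{k-1}-5\varepsilon)|\xi|+\tfrac34\varepsilon\sigma|u|_1-\sigma.$$

On $R_Q$, Lemma 4.2(c) gives $d^{-1}F_k=|\xi+\sigma u_{m-1}|\le\frac52\sigma$. Since $\chi(\bar\xi)\le|\bar\xi|$, it follows that $U\le(2m-1)\sigma$ there. For the root one has $G_P=G_Q$ and $U=|\xi|+\sigma|u|_1$, which obeys the same two bounds. Finally, (4.5) and the choice of $r$ give

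$$\frac{|G_P-G_Q|}{\ell_Q}\le CM\Lambda_k\big(|w-w_Q|+r_{k-1}\big)\le\frac{1+|\xi|+|u|_1}M.$$

These estimates and (4.6) yield (4.7), since $3/M\le\varepsilon\sigma/4$ and $A=2m+1$.

A consequence of (4.7) is that

$$\Phi_Q\ge\Phi_P\quad\Longrightarrow\quad|t|<1,\quad|\xi|<1,\quad|u|_1\le C/\varepsilon_k,\quad\Phi_Q-\Phi_P\le\ell_Q.\tag{4.8}$$

*Step 3: convexity properties.* Let $f_k(x,w)$ be the maximum of $\Phi_*(x,w)$ and of the values $\Phi_Q(x,w)$ over the cells of level at most $k$ with $x\in I_Q$. By (4.8), these functions increase uniformly to a limit $f_\infty$, with

$$0\le f_\infty-f_k\le2\lambda_{k+1}.\tag{4.9}$$

Near any point, $f_k$ is the maximum of those of its constituents that attain the maximum at that point. By (4.8), any $\Phi_Q$ among them has $|t|<1$ and $|\xi|<1$ there.

In that region, for $Q$ of level $j$, the function $\Psi_Q$ is locally the maximum of finitely many $\mathcal C^2$ functions

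$$\psi=(\text{affine in }t\text{ and in }\omega\text{ separately})+\varepsilon_j\chi(\xi)+\sigma_jb_j(t).$$

They satisfy

$$\psi_{\omega\omega}\ge0,\qquad\psi_{tt}\ge\varepsilon_j/3-C\varepsilon_j^2\ge\varepsilon_j/4,\qquad|\psi_{t\omega}|\le M_{j+1}^2.$$

Hence $\psi+2\varepsilon_j^{-1}M_{j+1}^4|\omega|^2$ has a positive semidefinite Hessian. Convexity being a local property, (4.4) shows that

$$f_k+c_k|w|^2\ \text{ is convex, where }\ c_k=\ell r^{-2}\max_{j\le k}\Pi_j^{2/m-1}e^{Cj^7}.\tag{4.10}$$

In particular $f_\infty$ is convex in $x$. It agrees with $\Phi_*$ for $|x|\ge\ell$, so it is $1$-Lipschitz in $x$.

Again by (4.4), the function $\Phi_Q(x,\cdot)-\langle\hat y(x_Q),\cdot\rangle$ has Lipschitz constant at most

$$\nu_k=C\lambda_k\big(1+r^{-1}\Pi_k^{1/m}e^{Ck^7}\big).$$

For the root the same bound applies to $\Phi_*$. Since $m\ge2$, we have $\nu_k\to0$. Both $\nu_k$ and $c_k$ are proportional to $\ell$, and $c_k$ is bounded when $m\ge3$. Fix $\ell\le\frac1{20}$ so that $\ell+\nu_k\le\frac14$ for all $k$, and so that $c_k\le\delta$ for all $k$ if $m\ge3$. This choice does not depend on $\hat y$. Define

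$$f=f_\infty+\operatorname{dist}(w,W)+\operatorname{dist}(w,W)^2.$$

The function $f_\infty$ is $\frac14$-Lipschitz in $w$. So $g$ is finite, and for $|y|\le\frac12$ the supremum in (1.1) is attained in $W$.

For $x\notin E$, the function $f_\infty(x,\cdot)$ is a finite maximum of strictly convex functions. For $x\in E$ the same is true near each $w\ne\hat w(x)$, because by (4.8) the functions $f_k(x,\cdot)$ and $f_{k-1}(x,\cdot)$ agree at distance more than $Cr_k/\varepsilon_k$ from $\hat w(x)$. Thus $f(x,\cdot)$ is convex and is affine on no segment. This proves (a).

For $m\ge3$, (b) follows from (4.10). Let $m=2$ and $\alpha<1$. Given a segment of small length $\rho$, choose $k$ with $\lambda_{k+1}\le\rho^2<\lambda_k$. Then

$$c_k\le C_\alpha\Pi_k^{(1-\alpha)/2}\le C_\alpha\rho^{\alpha-1},$$

where $C_\alpha$ denotes constants independent of $k$ and of the segment. By (4.9) and (4.10), the excess $\Delta(\theta)$ of $f$ over its chord, at the point of the segment with parameter $\theta\in[0,1]$, is at most $C_\alpha\rho^{1+\alpha}$. Applied to subsegments, this gives

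$$\Delta(\theta)\le\tfrac12\Delta(2\theta)+C_\alpha(2\theta\rho)^{1+\alpha}\quad\text{for }\theta\le\tfrac12.$$

Iteration yields $\Delta(\theta)\le C_\alpha\theta\rho^{1+\alpha}$, and symmetry gives (2.2). So (b) holds, and $f$ is regular for every $m\ge2$.

*Step 4: the subgradients over $E$.* Fix $x\in E$, with cells $Q_k$. On the neighborhood $R_{Q_k}$ of $(x,\hat w(x))$, (4.7) shows that $\Phi_{Q_k}$ exceeds the functions of all its ancestors. There $f$ is the supremum of the functions of $Q_k$ and its descendants. Hence $f-\langle\hat y(x),w\rangle$ has, on $R_{Q_k}$, a Lipschitz constant in $w$ that tends to $0$ as $k\to\infty$. Every subgradient of $f$ at $(x,\hat w(x))$ therefore has second component $\hat y(x)$.

Let $Q=Q_k$ and $x'=x\pm\varepsilon_k\ell_Q\in I_Q$. By (4.6),

$$\Psi_Q(x',\hat w(x))\ge\tfrac34\varepsilon_k-C\sigma_k,\qquad|\Psi_Q(x,\hat w(x))|\le C\sigma_k.$$

By (4.8), $f$ exceeds $\Phi_Q$ at $(x,\hat w(x))$ by at most $2\ell_Q/M_{k+1}$. Consequently

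$$f(x',\hat w(x))-f(x,\hat w(x))\ge\big(\tfrac34-o(1)\big)|x'-x|\quad\text{as }k\to\infty.$$

The directional derivatives of $f$ in the directions $(\pm1,0)$ are thus at least $\frac34$. By regularity this proves the first formula in (c).

Finally let

$$V=\sum_{k\ge k_0}\ \sum_{Q\text{ of level }k}\ell_Q\sigma_k\max\{b_k(t),0\},$$

each term being taken in the coordinate $t$ of $Q$ and extended by $0$ outside $I_Q$. Its Lipschitz constant is at most $C\sum\varepsilon_k^3\le\frac18$. For $x\in E$ we have $\beta_{Q_k}\to V(x)$, so

$$f(x,\hat w(x))=\lim_k\Phi_{Q_k}(x,\hat w(x))=V(x)+\int_0^x\langle\hat y'(s),\hat w(x)-\hat w(s)\rangle\,ds.$$

Since $g(x,\hat y(x))=\langle\hat y(x),\hat w(x)\rangle-f(x,\hat w(x))$, the second formula follows. □

**Proof of Theorem 1.1.** The positive assertions are in Corollary 3.2. For the others take $\hat y\equiv0$ in Theorem 4.1, adding inert components to $x$ if $n>1$. Along the arc $t\mapsto(t,0)$, the right side of (1.2) takes all values in $[-\frac12,\frac12]$ whenever $t\in E$. By Proposition 2.1, $g$ is not path differentiable. □

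The same examples show that the bound $\dim N_q\le q$ in Theorem 3.1 cannot be raised. They also show that for $m=2$, lower-$\mathcal C^2$ cannot be weakened to lower-$\mathcal C^{1,\alpha}$ with any $\alpha<1$.

## 5. Application to Multiplier Rules

Regard $x$ as a parameter in the convex problem of minimizing $f(x,\cdot)$, whose optimal value is $p(x)=-g(x,0)$. The associated set of multipliers is

$$Z(x)=\{z\mid(z,0)\in\partial f(x,w)\text{ for some }w\}.$$

This is the set used to estimate subgradients of optimal values in the proof of [1, Thm. 4.1], with the names of the variables interchanged.

**Theorem 5.1.** *In each case of Corollary 3.2, $Z(x)=\{\nabla p(x)\}$ for almost every $x$. On the other hand, $Z(x)$ can contain a segment for all $x$ in a set of positive measure, with $f$ strictly convex in $w$ and either regular ($m\ge2$) or lower-$\mathcal C^2$ ($m\ge3$).*

**Proof.** By Proposition 2.1 and regularity, $Z$ is nonempty-valued and locally bounded with closed graph. The largest and smallest values of $z_i$ on $Z(x)$ are therefore measurable in $x$. Apply (1.2), with $y\equiv0$, along the lines parallel to the $i$th axis. By Fubini's theorem both values equal $\partial p/\partial x_i$ almost everywhere. The second assertion is Theorem 4.1 with $\hat y\equiv0$. □

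The failure found in [10] thus persists for weakly convex objectives that are strictly convex in the decision variable.

## 6. Application to the Calculus of Variations

Let $L(x,v)$ be a regular, locally Lipschitz function on $\mathbb R^n\times\mathbb R^n$, convex in $v$. Assume that the Hamiltonian

$$H(x,p)=\sup_v\{\langle p,v\rangle-L(x,v)\}$$

is finite, which means that $L$ is superlinear in $v$. For absolutely continuous arcs $x(\cdot)$ and $p(\cdot)$, the Euler-Lagrange and Hamiltonian conditions are

$$(\dot p(t),p(t))\in\partial L(x(t),\dot x(t))\quad\text{for a.e. }t,\tag{6.1}$$

$$(-\dot p(t),\dot x(t))\in\overline\partial H(x(t),p(t))\quad\text{for a.e. }t.\tag{6.2}$$

By regularity, (6.1) coincides with the sharpest form of the Euler-Lagrange condition in [1], namely (5.12) there. By Proposition 2.1 it implies (6.2), and the two are equivalent when $L$ is strictly convex in $v$.

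**Theorem 6.1.** *Suppose that $n=1$, or that $L$ is lower-$\mathcal C^2$ and $\dim N_2\le2$ everywhere, as is automatic for $n=2$. Then $H(x(t),p(t))$ is constant along every solution of (6.1) or (6.2).*

**Proof.** By Corollary 3.2, its derivative is $\langle-\dot p,\dot x\rangle+\langle\dot x,\dot p\rangle=0$ almost everywhere. □

**Theorem 6.2.** *Let $n\ge2$ and $\delta>0$. There is a Lagrangian $L$ as above, strictly convex in $v$, and a solution of (6.1) and (6.2) with $x(\cdot)$ of class $\mathcal C^1$ and $p(\cdot)$ Lipschitz, along which $H$ is not constant. No other adjoint arc for $x(\cdot)$ makes $H$ constant.*

*If $n\ge3$, then $L(x,v)+\delta|v|^2$ is jointly convex. If $n=2$, then $L$ is lower-$\mathcal C^{1,\alpha}$ for every $\alpha<1$.*

**Proof.** Use Theorem 4.1 with $m=n$, writing $s$ for its real variable. Let $\zeta(s)$ be $\frac18$ times the measure of $E\cap[-\ell,s]$. Take $\hat y=\pi_0e_1$, where

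$$\pi_0(0)=0,\qquad\pi_0'=(\zeta'+V')/\hat w_1.$$

Since $\hat w_1\ge\frac12$, this $\hat y$ is $1$-Lipschitz. For the resulting $f$, Theorem 4.1(c) gives a constant $c_0$ with

$$g(s,\pi_0(s)e_1)=\zeta(s)+c_0\quad\text{for }s\in E.$$

By Theorem 4.1(a), $g$ is $1$-Lipschitz in $s$, and the derivative of $\pi\mapsto g(s,\pi e_1)$ lies in $[\frac12,\frac32]$ for $|\pi|\le\frac12$. As $\ell\le\frac1{20}$, the equation

$$g(s,\pi(s)e_1)=\zeta(s)+c_0\tag{6.3}$$

has a unique solution $\pi(s)\in[-\frac12,\frac12]$ for every $s\in I$. The function $\pi$ is Lipschitz and agrees with $\pi_0$ on $E$. Let $v(s)\in W$ be the unique maximizer in (1.1) at $(s,\pi(s)e_1)$. It is continuous in $s$ and agrees with $\hat w$ on $E$. We claim that

$$\big(\pi'(s)v_1(s),\,\pi(s)e_1\big)\in\partial f(s,v(s))\quad\text{for a.e. }s\in I.\tag{6.4}$$

Almost everywhere on $E$ we have $\pi'v_1=\zeta'+V'\in[-\frac14,\frac14]$, so (6.4) follows from Theorem 4.1(c).

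Off $E$ the right side of (6.3) is locally constant. Where $\pi'(s)$ exists, $g$ then has derivative $0$ in both directions $\pm(1,\pi'(s)e_1)$. Some element of $\overline\partial g(s,\pi(s)e_1)$ is therefore orthogonal to $(1,\pi'(s)e_1)$. By Proposition 2.1 it has the form $(-z,v(s))$ with $(z,\pi(s)e_1)\in\partial f(s,v(s))$. Orthogonality says that $z=\pi'(s)v_1(s)$, which proves (6.4).

Put $L(x,v)=f(x_1,v)$. Solve $\dot x=v(x_1)$ over a time interval in which $x_1$ runs from $-\ell$ to $\ell$, and let $p=\pi(x_1)e_1$. Since $\frac12\le\dot x_1\le\frac32$, (6.4) gives (6.1), and hence (6.2). By (6.3),

$$H(x(t),p(t))=\zeta(x_1(t))+c_0,$$

which increases by one eighth of the measure of $E$. By Theorem 4.1(c), any other adjoint arc equals $p(t)$ for almost every $t$ with $x_1(t)\in E$. On those times $\zeta(x_1(t))$ is not almost everywhere constant. □

Constancy of the Hamiltonian is thus a consequence of the Euler-Lagrange condition for lower-$\mathcal C^2$ Lagrangians in the plane, but an independent requirement in three dimensions. The arc in Theorem 6.2 is not claimed to be optimal.

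**Example 6.3.** *Let $L$ be the Lagrangian of Theorem 6.2 for $n=3$, and put $L_\mu=L+\frac\mu2|v|^2$. For $\mu\ge2\delta$ the function $L_\mu$ is jointly convex, and energy is conserved by [7]. For $0<\mu<2\delta$ it is lower-$\mathcal C^2$ with $N_2=\{0\}$, and energy is conserved by Theorem 6.1. At $\mu=0$ conservation fails, although $L_0$ is still strictly convex and superlinear in $v$.*
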